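# Distributed Gaussian regression by iterated averaging: optimal error bounds at the rate-distortion cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian process by $M$ agents that each hold one noisy sample at a random location and cooperate by computing averages. Pillonetto, Schenato and Varagnolo bounded the errors of two estimators built on $E$ kernel eigenfunctions: an accurate one that averages $E^2+E$ scalars and a less accurate one that averages $E$. Both bounds need $M\gtrsim E\log E$ and are conditional on a favorable event. We apply the cheap estimator repeatedly to its own residuals, always on the same data, and obtain an unconditional bound for every $E$, $M$, spectrum and noise level. Its leading term can be made arbitrarily close to the known lower bound, and its remaining term is unavoidable in the worst case. Polynomially decaying spectra need only $O(E)$ scalars in total. For every spectrum, the bits that an agent contributes and receives match the rate-distortion function of the process up to universal constants. The proof rests on a dimension-free inequality for products of dependent empirical operators, and it also covers every fixed square-integrable function.

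## I. Introduction

Sensor networks and teams of robots often have to agree on a map of a field that each member has measured at only a few points. Gaussian regression gives the best map, but it requires all the data in one place. Averages are much easier to compute over a peer-to-peer network. This raises the question of how many numbers must be averaged, and how many samples are needed, to reach a prescribed accuracy.

### A. State of the art

Pillonetto, Schenato and Varagnolo [1, Theorem 4] addressed this question for kernels whose squared eigenfunctions are bounded by a constant $k$. When $M\gtrsim kE\log(E/\alpha)$, they bound the mean errors of two estimators $\widehat f_A$ and $\widehat f_B$, conditionally on an event of probability $1-\alpha$. The first has quadratic cost in $E$. The second has linear cost, but its bound contains a term proportional to the signal energy.

For centralized regression, the reference lower bound is that of Opper and Vivarelli [2]. Lemma 2 of Mourtada and Rosasco [3] matches it up to the factor $1+\sup_xK(x,x)/\sigma^2$, which diverges at low noise. Precise asymptotics for power-law spectra appear in [4]. General guarantees for least squares on independent samples use the same logarithmic oversampling as [1], see [5]–[7]. The logarithm can be removed if the locations may be chosen in a dependent way [8], which our agents cannot do.

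The closest work is that of Wasilkowski and Woźniakowski [9] and Krieg [10]. They use the residual recursion studied below, with noiseless data and *fresh samples at every step*. Krieg obtains optimal orders, without logarithms, for regularly decreasing spectra. Iterations that reuse the data are commonly analyzed on the event that a Gram matrix is well conditioned, as in [11], and this brings the logarithm back. Bit constraints have been studied for smoothness classes with a fusion center [12], [13].

### B. Contribution

We analyze the residual recursion when all rounds use the same data, including the regime where the Gram matrix is singular with high probability. The resulting estimator $\widehat f_C$ improves [1, Theorem 4] in three ways.

1. **Accuracy.** Its mean square error is bounded with no relation between $E$ and $M$ and no conditioning. Up to universal constants, the bound is the best possible in terms of the quantities used in [1].
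2. **Communication.** It can be computed from the single consensus used by $\widehat f_A$, or from several short ones whose total size is governed by the rate-distortion function.
3. **Assumptions.** The mean square bounds need no uniform bound on the eigenfunctions, and a version holds for every fixed function.

Data reuse matters quantitatively. If coefficient $e$ is updated $n_e$ times, the argument of [10] needs $M\gtrsim k\sum_en_e$, whereas ours needs $M\gtrsim k\max_e e\,n_e$. The two agree in order for the schedules suited to polynomial spectra. In general they differ by up to a factor $\log E$, and removing this factor is what gives optimality for every spectrum.

### C. Paper outline

Sections II and III describe the model and the estimators. Section IV contains the error bounds, Section V treats finite precision, and Section VI concludes. All proofs are in the Appendix.

## II. Bayesian estimation

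We use the model of [1]. Agent $m$ observes $x_m$ and
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M.$$
The locations $\boldsymbol x=(x_1,\dots,x_M)$ are i.i.d. from a known non-degenerate probability measure $\mu$ on a compact set $\mathcal X$. The process $f$ is centered and Gaussian with continuous covariance $K$, and $\nu_m\sim\mathcal N(0,\sigma^2)$. All these variables are independent. We allow $\sigma=0$ and put $\rho=\sigma^2/M$. Functions are measured in the norm $\|\cdot\|$ of $L^2(\mu)$.

The posterior mean has the smallest error given $\boldsymbol x$, so our Bayesian upper bounds also apply to it.

## III. Finite-dimensional estimators

### A. Karhunen–Loève expansion

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $K$ and $\phi_e$ its orthonormal eigenfunctions. Then $f=\sum_ea_e\phi_e$ with independent $a_e\sim\mathcal N(0,\lambda_e)$. The letter $e$ always denotes an index.

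Let $\mathcal S_j$ be the span of $\phi_1,\dots,\phi_j$, identified with $\mathbb R^j$, and let $P_j$ be the orthogonal projector onto it. Put
$$\boldsymbol\phi_j=(\phi_1,\dots,\phi_j)^T,\qquad \tau_j=\sum_{e>j}\lambda_e,\qquad R_j=\sup_x\sum_{e\le j}\phi_e(x)^2 .$$
By continuity $R_j$ is finite. The following assumption of [1] gives $R_j\le kj$. We use it only in statements that involve $k$ or cite it.

**Assumption 1.** $\phi_e(x)^2\le k$ for all $e$ and $x$.

### B. The estimators $\widehat f_A$ and $\widehat f_B$

Define the averages
$$V=\frac1M\sum_m\boldsymbol\phi_E(x_m)\boldsymbol\phi_E(x_m)^T,\qquad z=\frac1M\sum_m\boldsymbol\phi_E(x_m)y_m,$$
and the $E\times E$ matrices $\Lambda=\operatorname{diag}(\lambda_e)$ and $W=\operatorname{diag}(w_e)$, where $w_e=\lambda_e/(\lambda_e+\rho)$. The estimators of [1] are $\widehat f_A=(V+\rho\Lambda^{-1})^{-1}z$ and $\widehat f_B=Wz$.

### C. The estimator $\widehat f_C$

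**Definition 2.** A *schedule* is a list of integers $n_1\ge\dots\ge n_E\ge1$. Put $T=n_1$ and $j_s=\#\{e:n_e\ge s\}$, so that $E=j_1\ge\dots\ge j_T>j_{T+1}=0$. Starting from $u_{T+1}=0$, compute for $s=T,T-1,\dots,1$
$$u_s=u_{s+1}+\frac1M\sum_m\boldsymbol\phi_{j_s}(x_m)\big(y_m-u_{s+1}(x_m)\big)\in\mathcal S_{j_s},\tag{1}$$
and set $\widehat f_C=Wu_1$.

Thus coefficient $e$ takes part in the last $n_e$ rounds, and $T=1$ gives $\widehat f_B$. There are two implementations.

- With one consensus per round, the network averages $\sum_en_e$ scalars. Each agent uses $O(E)$ memory and $O(\sum_en_e)$ arithmetic operations.
- Since (1) reads $u_s=u_{s+1}+P_{j_s}(z-Vu_{s+1})$, one consensus on $z$ and the first $j_2$ columns of $V$ also suffices. It has $(j_2+1)E\le E^2+E$ entries.

## IV. Statistical analysis of $\widehat f_C$

### A. Performance indexes and lower bounds

For an estimator $\widehat f$, put
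$$\mathrm{Err}(\boldsymbol x)=\mathbb E\big[\|f-\widehat f\|^2\mid\boldsymbol x\big],\qquad \mathrm{MSE}=\mathbb E\,\mathrm{Err}(\boldsymbol x).$$
Following [1], "$\overline{\mathrm{Err}}\le q$ with probability $1-\alpha$" means that $\mathbb E[\mathrm{Err}\mid\mathcal E]\le q$ for some event $\mathcal E$, determined by $\boldsymbol x$, of probability at least $1-\alpha$. A bound on the MSE gives this for every $\alpha$.

Our benchmark is
$$L=L(E,M)=\tau_E+\sum_{e\le E}\frac{\lambda_e\rho}{\lambda_e+\rho}.$$
We also need the distortion-rate function of $f$. With $\log^+=\max\{\log,0\}$, it is
$$\mathsf D(N)=\sum_e\min\{\lambda_e,\theta_N\},\qquad\text{where}\quad \sum_e\log_4^+(\lambda_e/\theta_N)=N>0.$$

**Theorem 3.**

(a) Every estimator with values in $\mathcal S_E$ has $\mathrm{MSE}\ge L$. Every estimator has $\mathrm{MSE}\ge\frac12\sum_e\min\{\lambda_e,\rho\}$.

(b) Suppose an estimate is determined by randomness independent of $f$ and by a prefix-free bit string of expected length at most $N$. Then $\mathrm{MSE}\ge\mathsf D(N)$.

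(c) For every summable spectrum and every $k\ge2$, there is a pair $(K,\mu)$ with that spectrum, satisfying Assumption 1, for which every estimator has
$$\mathrm{MSE}\ge\frac12\sum_e\lambda_e\exp\Big(-\frac{4M}{ke}\Big).$$

Part (a) is the bound of [2], part (b) is Shannon's converse [14, Ch. 10], and part (c) is a coupon-collector argument.

### B. Non-asymptotic error bounds

For a schedule and a number $\beta\in(0,1/2]$, define
$$\mathrm{Rem}=2\beta(\tau_E+\rho j_2)+2\sum_{e\le E}\lambda_e\beta^{n_e},\qquad \mathrm{Bnd}_C=\tau_E+\Big(\sqrt{L-\tau_E}+\sqrt{\mathrm{Rem}}\Big)^2 .$$

**Theorem 4.** Let $\beta\in(0,1/2]$ and $\alpha\in(0,1)$.

(i) If $\beta M\ge50\max_en_eR_e$, then $\mathrm{MSE}_C\le\mathrm{Bnd}_C$.

(ii) If $\beta M\ge6R_E\log(2E/\alpha)$, then, for any schedule, $\overline{\mathrm{Err}}_C\le\mathrm{Bnd}_C/(1-\alpha)$ with probability $1-\alpha$.

(iii) If Assumption 1 holds and $\beta M\ge50k\lceil\log(1/\alpha)\rceil\max_e e\,n_e$, then
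$$\mathbb P\big[\mathrm{Err}_C(\boldsymbol x)\le4\,\mathrm{Bnd}_C\big]\ge1-\alpha .$$

Part (i) is the main statement. Part (ii) is the classical contraction argument, included to cover the regime of [1]. Part (iii) controls the error itself rather than a conditional mean.

A suitable schedule removes every condition on $E$ and $M$. Assume $L>0$ and put
$$\theta=\max\Big\{\rho,\frac LE\Big\},\qquad n_e^0=1+\Big\lceil\log^+_{1/\beta}\frac{\lambda_e}{\theta}\Big\rceil,\qquad \bar n_e=\Big\lfloor\frac{\beta M}{50R_e}\Big\rfloor .$$

**Corollary 5.** For $e\le E$ let $n_e=\min\{n_e^0,\bar n_e\}$, and discard the coordinates with $n_e=0$. For all $E$, $M$ and $\beta\in(0,1/2]$,
$$\sqrt{\mathrm{MSE}_C}\le(1+3\sqrt\beta)\sqrt L+2\Big(\sum_{e\le E}\lambda_e\beta^{\bar n_e}\Big)^{1/2}.\tag{2}$$
The number of averaged scalars is at most
$$2E+\sum_{e\le E}\log_2^+\frac{\lambda_e}\theta\ \le\ E\Big(2+\log_2\Big(1+\frac{\tau_0}L\Big)\Big).\tag{3}$$
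The schedule $n^0$ also satisfies (3), and it has $\mathrm{Bnd}_C\le(1+3\sqrt\beta)^2L$.

For $\beta=1/2$ and under Assumption 1, (2) gives
$$\mathrm{MSE}_C\le20L+16\sum_{e\le E}\lambda_e2^{-M/(100ke)} .$$
By Theorem 3(a) and (c), no estimator with values in $\mathcal S_E$ admits a better bound in terms of $(\lambda,k,\sigma,E,M)$, apart from the numerical constants.

For comparison, the bounds in [1] require
$$1-\varepsilon+\varepsilon\log\varepsilon\ge\frac{kE}M\log\frac E\alpha$$
for some $\varepsilon\in(0,1]$, with $2E/\alpha$ in the case of $\widehat f_B$. The left side is at most $(1-\varepsilon)^2$. For $\rho\le\lambda_1$, their formulas therefore give
$$\mathrm{Bnd}_A\ge L,\qquad \mathrm{Bnd}_B\ge L+\frac{kE\log(2E/\alpha)}{16M}\sum_{e\le E}\lambda_e .$$
Once $M\ge12kE\log(2E/\alpha)$, Theorem 4(ii) applies to $n^0$ with $\beta=6kE\log(2E/\alpha)/M$. It gives the bound $(1+3\sqrt\beta)^2L/(1-\alpha)$, with no exponential term, at the cost (3).

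The same analysis applies without a prior.

**Theorem 6.** Let $M\ge100R_E$ and $n_e=\lfloor M/(100R_e)\rfloor$. For every fixed $f\in L^2(\mu)$, with $a_e=\langle f,\phi_e\rangle$,
$$\mathbb E\|f-u_1\|^2\le3\|f-P_Ef\|^2+\frac{4\sigma^2E}M+8\sum_{e\le E}a_e^2\,2^{-M/(100R_e)} .$$

The corresponding least squares bound in [5] needs $R_E\lesssim M/\log M$ and a known bound on $\sup|f|$. Here neither is needed, and each coefficient has its own exponent, with no dimensional prefactor.

**Remark 7.** No bound like (2) holds for $\widehat f_A$. Let $\mu$ be uniform on two points, and take $\phi_1=\sqrt2(\cos t,\sin t)$, $\phi_2=\sqrt2(-\sin t,\cos t)$, $E=1$ and $2\sin^2t=\rho/\lambda_1\le1$. With probability $2^{-M}$ all samples fall on the second point. The estimate of $a_1$ then contains the term $\frac12a_2\cot t$. Hence $\mathrm{MSE}_A\ge2^{-M}\lambda_1\lambda_2/(4\rho)$, which is unbounded as $\sigma\to0$ although $k=2$.

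### C. An example

Let $\lambda_j\asymp j^{-p}$ with $p>1$. The spline kernel studied in [1] has $p=2$. Fix $k$ and $\alpha$, and let $\sigma\le1$. Since $\theta\gtrsim E^{-p}$, the count (3) is $O(E)$ and there are $O(\log 2E)$ rounds. Optimizing each bound over $E$ gives the following orders.

| Estimator | Error bound | Averaged scalars |
|---|---|---|
| $\widehat f_A$, from [1] | $(\sigma^2/M)^{1-1/p}+(\log M/M)^{p-1}$ | $E^2+E$ |
| $\widehat f_B$, from [1] | $(\log M/M)^{1-1/p}$ | $E$ |
| $\widehat f_C$ | $(\sigma^2/M)^{1-1/p}+M^{1-p}$ | $O(E)$ |

The last row matches Theorem 3.

### D. Asymptotic behavior

At a fixed noise level, two rounds suffice to approach the exact constant, uniformly in $E$.

**Theorem 8.** Fix $\sigma>0$, $\delta>0$ and a kernel satisfying Assumption 1. There is an integer $J$ with the following property. Retain the coordinates $e\le E$ with $\lambda_e\ge\delta\rho$, and take $n_e=2$ for $e\le J$ and $n_e=1$ otherwise. Then
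$$\limsup_{M\to\infty}\ \sup_{E\ge1}\frac{\mathrm{MSE}_C}{L(E,M)}\le(1+\delta)^3 .$$

This costs at most $E+J$ scalars in two consensus operations, or $(J+1)E$ scalars in one.

## V. Distributed implementation with finite precision

To compare the cost with Theorem 3(b), we count bits. We use subtractive dithering [15] with steps that shrink from round to round, a familiar device in distributed optimization [16].

Given a step $h$, draw $\upsilon$ uniformly from $[-h/2,h/2]$ using shared randomness. A number $v$ is represented by the integer $q$ nearest to $(v+\upsilon)/h$ and reconstructed as $hq-\upsilon$. With fresh dithers, each reconstruction error is uniform on $[-h/2,h/2]$ and independent of $f$, the data and all earlier errors. We write $q$ in a signed unary code with $|q|+2$ bits.

For a budget $N>0$, put $\theta=\max\{\theta_N,\rho\}$ and
$$n_e=\min\Big\{\Big\lfloor\log_4^+\frac{\lambda_e}\theta\Big\rfloor,\Big\lfloor\frac M{400R_e}\Big\rfloor\Big\},\quad E=\#\{e:n_e\ge1\},\quad Q=\rho E+\sum_{e\ge1}\lambda_e4^{-n_e}.$$
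Let $h_s=2^s\sqrt{Q/j_s}$. In round $s$ of (1), each agent quantizes the entries of $\boldsymbol\phi_{j_s}(x_m)(y_m-u_{s+1}(x_m))$ with step $\sqrt M\,h_s$. The average of the reconstructions is quantized with step $h_s$ and returned to all agents. The estimate is $u_1$, or zero if $E=0$.

**Theorem 9.** In expectation, each agent contributes at most $4N$ bits and receives at most $10N$ bits. Moreover,
$$\mathrm{MSE}\le85\Big[\mathsf D(N)+\sum_e\min\{\lambda_e,\rho\}+\sum_e\lambda_e\exp\Big(-\frac M{300R_e}\Big)\Big].$$
Conversely, for the kernel of Theorem 3(c), every estimate as in Theorem 3(b) satisfies
$$\mathrm{MSE}\ge\frac15\Big[\mathsf D(N)+\sum_e\min\{\lambda_e,\rho\}+\sum_e\lambda_e\exp\Big(-\frac{4M}{ke}\Big)\Big].$$

Under Assumption 1, this determines the worst-case trade-off among error, samples and bits, up to a universal factor in each.

The bits are counted at the input and output of the averaging operation. If the integers are summed along a spanning tree, a logarithmic-length code for the partial sums gives $O(N\log 2M)$ expected bits per link. For link traffic we thus prove optimality only up to that logarithm.

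## VI. Conclusions

Iterating the cheap estimator of [1] on the same data attains, up to constants, the best worst-case error available to a centralized estimator. It needs neither logarithmic oversampling nor a matrix inversion, and its communication cost is governed by the rate-distortion function.

We have not optimized the constants, and for moderate $M$ the bound of [1] on $\widehat f_A$ may be numerically smaller. We also do not claim that the dependence on $\alpha$ in Theorem 4(iii), or the number of rounds, is optimal.

## Appendix

### A. Preliminary results

Let $F$ be a function of $\boldsymbol x$ with values in a separable Hilbert space $\mathcal H$, and write $\|F\|_p=(\mathbb E\|F\|_{\mathcal H}^p)^{1/p}$. We say that $F$ has *degree at most $d$* if it is a finite sum of square-integrable terms, each depending on at most $d$ of the $x_m$.

The next lemma combines the Hoeffding–Efron–Stein decomposition [17] with a splitting into parts that raise, lower and preserve the degree. The splitting is in the spirit of Fock-space proofs of operator Khintchine inequalities [18].

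**Lemma 10.** Let $\xi(x):\mathcal H\to\mathcal H'$ be linear maps such that $\int\xi\,d\mu=0$ and
$$\|\xi(x)\|\le R,\qquad\int\xi^*\xi\,d\mu\preceq RI,\qquad\int\xi\xi^*\,d\mu\preceq RI .$$
Put $\bar\xi=M^{-1}\sum_m\xi(x_m)$. If $F$ has degree at most $d$, then $\bar\xi F$ has degree at most $d+1$. For every integer $r\ge1$,
$$\|\bar\xi F\|_{2r}\le(2\sqrt t+t)\|F\|_{2r},\qquad t=\frac{r(d+1)R}M .$$

*Proof.* The degree claim is immediate. Let $\mathbb E_m$ integrate over $x_m$, and put $\Delta_m=I-\mathbb E_m$. These are commuting orthogonal projectors. The components
$$F_S=\prod_{m\in S}\Delta_m\prod_{m\notin S}\mathbb E_m\,F,\qquad S\subset\{1,\dots,M\},$$
are orthogonal, sum to $F$, and vanish for $|S|>d$. Hence
$$\sum_m\|\Delta_mF\|_2^2=\sum_S|S|\,\|F_S\|_2^2\le d\|F\|_2^2 .\tag{4}$$

Put $H=\bar\xi F$ and $\xi_m=\xi(x_m)$. Inner products in this proof include the expectation. Since $\xi_m$ is centered, $\langle\mathbb E_mH,\xi_m\mathbb E_mF\rangle=0$. Therefore
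$$\langle H,\xi_mF\rangle=\langle\Delta_mH,\xi_m\mathbb E_mF\rangle+\langle\xi_m^*\mathbb E_mH,\Delta_mF\rangle+\langle\Delta_mH,\xi_m\Delta_mF\rangle .$$
Because $\mathbb E_mF$ and $\mathbb E_mH$ do not depend on $x_m$, this is at most
$$\sqrt R\,\|\Delta_mH\|_2\|F\|_2+\sqrt R\,\|H\|_2\|\Delta_mF\|_2+R\,\|\Delta_mH\|_2\|\Delta_mF\|_2 .$$
Average over $m$, apply Cauchy–Schwarz, and use (4) for $F$ and for $H$:
$$\|H\|_2^2\le\Big(\sqrt{\tfrac{(d+1)R}M}+\sqrt{\tfrac{dR}M}+\tfrac{R\sqrt{d(d+1)}}M\Big)\|H\|_2\|F\|_2 .$$
This proves the case $r=1$.

For general $r$, assume $\|F\|_{2r}<\infty$, so that each $F_S$ also lies in $L^{2r}$. Put $F_i=H^{\otimes i}\otimes F^{\otimes(r-i)}$. For $i<r$ its degree is at most $r(d+1)-1$, and $F_{i+1}=(I\otimes\bar\xi\otimes I)F_i$. The maps $I\otimes\xi\otimes I$ satisfy the same hypotheses, so $\|F_{i+1}\|_2\le(2\sqrt t+t)\|F_i\|_2$. Finally, $\|F_0\|_2=\|F\|_{2r}^r$ and $\|F_r\|_2=\|H\|_{2r}^r$. ∎

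We now expand the error of (1). Here $f$ is either the Gaussian process or a fixed function. Define
$$D_sg=\frac1M\sum_m\boldsymbol\phi_{j_s}(x_m)g(x_m)-P_{j_s}g,\qquad \zeta_s=\frac1M\sum_m\boldsymbol\phi_{j_s}(x_m)\nu_m,$$
$$g_s=f-P_{j_s}f,\qquad d_s=u_s-P_{j_s}f,\qquad A_s=\mathbb E\|g_s\|^2+\mathbb E\|\zeta_s\|^2 .$$
Note that $\mathbb E\|\zeta_s\|^2=\rho j_s$ and $\zeta_{T+1}=d_{T+1}=0$. Since $u_{s+1}\in\mathcal S_{j_s}$, recursion (1) becomes
$$d_s=\zeta_s+D_s(g_{s+1}-d_{s+1}).\tag{5}$$
Consequently
$$d_1=\zeta_1+\sum_{s=1}^T(-1)^{s-1}X_s,\qquad X_s=D_1\cdots D_s(g_{s+1}-\zeta_{s+1}).\tag{6}$$

From now on, we view a random vector as a function of $\boldsymbol x$ whose values are square-integrable functions of the remaining randomness. Thus $\|F\|_{\mathcal H}^2=\mathbb E[\|F\|^2\mid\boldsymbol x]$.

**Lemma 11.** If $sR_{j_s}\le\eta M$ for all $s\le T$, with $0<\eta\le1/100$, then
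$$\|X_s\|_2^2\le(25\eta)^sA_{s+1}.\tag{7}$$
This remains true if each $\zeta_s$ is augmented by a centered $\mathcal S_{j_s}$-valued vector independent of $(f,\boldsymbol x,\nu)$.

*Proof.* On $\mathcal S_{j_i}$, the operator $D_i$ is the empirical mean of $\xi=\boldsymbol\phi_{j_i}\boldsymbol\phi_{j_i}^T-I$. This matrix is symmetric and centered, with $\|\xi\|\le R_{j_i}$ and $\int\xi^2d\mu\preceq R_{j_i}I$. So Lemma 10 applies to it.

Fix $s$ and put $t_i=\eta(s-i+2)/i$. The vector $\zeta_{s+1}$ has degree at most one. In $D_1\cdots D_s\zeta_{s+1}$, the factor $D_i$ therefore acts on a vector of degree at most $s-i+1$, and it multiplies the norm by at most $2\sqrt{t_i}+t_i$.

For the signal part, a variance computation gives
$$\mathbb E\|D_sg_{s+1}\|^2\le\frac{R_{j_s}}M\,\mathbb E\|g_{s+1}\|^2\le(2\sqrt{t_s}+t_s)^2\,\mathbb E\|g_{s+1}\|^2 .\tag{8}$$
The vector $D_sg_{s+1}$ lies in $\mathcal S_{j_s}$ and has degree at most one, so the remaining factors obey the same bounds as before.

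Given $\boldsymbol x$, the signal and noise parts are orthogonal. Hence
$$\|X_s\|_2^2\le A_{s+1}\prod_{i=1}^st_i(2+\sqrt{t_i})^2 .$$
We have $\prod_it_i=(s+1)\eta^s$. By Cauchy–Schwarz,
$$(2+\sqrt{t_i})^2\le(4+\eta)(1+t_i/\eta)=(4+\eta)\frac{s+2}i .$$
The product is thus at most $b_s\big(\eta(4+\eta)\big)^s$, where $b_s=(s+1)(s+2)^s/s!$. Here $b_1=6$, $b_2=24$, and for $s\ge2$
$$\frac{b_{s+1}}{b_s}=\Big(\frac{s+2}{s+1}\Big)^2\Big(1+\frac1{s+2}\Big)^{s+1}\le\frac{16}9\cdot3<6 .$$
So $b_s\le6^s$. Since $6(4+\eta)\le25$, this proves (7).

An added vector as in the statement has degree zero and is orthogonal to the signal part, so the argument is unchanged. ∎

### B. Proof of Theorem 3

(a) The case $\sigma=0$ is trivial. Otherwise reveal all coefficients except $a_e$. The posterior variance of $a_e$ is then $(\lambda_e^{-1}+\sigma^{-2}\sum_m\phi_e(x_m)^2)^{-1}$. By Jensen's inequality its mean is at least $\lambda_e\rho/(\lambda_e+\rho)\ge\frac12\min\{\lambda_e,\rho\}$. Sum over $e$, noting that an estimator with values in $\mathcal S_E$ has error $\lambda_e$ on each coordinate $e>E$.

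(b) The mutual information between $f$ and the estimate is at most $N$ bits. Apply the reverse water-filling formula for independent Gaussian variables [14, Ch. 10] to $(a_1,\dots,a_n)$, and let $n\to\infty$.

(c) Let $\mathcal X$ consist of $\{0,1\}^{\mathbb N}$, carrying $1/k$ times the fair-coin measure, and an isolated point of mass $1-1/k$. Let the $\phi_e$ vanish at that point and equal $\sqrt k$ times the Walsh functions elsewhere. Order them so that the first $2^l$ depend only on the first $l$ digits. Then $K(x,x')=\sum_e\lambda_e\phi_e(x)\phi_e(x')$ is continuous and satisfies Assumption 1. The space $\mathcal S_{2^l}$ is spanned by the normalized indicators $\chi_C$ of the $2^l$ cylinders of length $l$, each of mass $1/(k2^l)$.

Put $c_l=\lambda_{2^l}-\lambda_{2^{l+1}}$ for $l\ge0$, padding a finite spectrum with zeros. Since $\sum_{l:2^l\ge e}c_l\le\lambda_e$, we can realize the process as
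$$f=f'+\sum_l\sqrt{c_l}\sum_C\gamma_{l,C}\chi_C ,$$
where the $\gamma_{l,C}$ are independent standard normal variables and $f'$ is an independent Gaussian process.

Given $\boldsymbol x$, the terms whose cylinders contain no sample are independent of the data and of all other terms. Every estimator therefore has
$$\mathrm{MSE}\ge\sum_lc_l2^l\Big(1-\frac1{k2^l}\Big)^M\ge\sum_lc_l2^l\exp\Big(-\frac{2M}{k2^l}\Big).$$
For $2^l\le j<2^{l+1}$,
$$2^l\exp\Big(-\frac{2M}{k2^l}\Big)\ge\frac j2\exp\Big(-\frac{4M}{kj}\Big)\ge\frac12\sum_{e\le j}\exp\Big(-\frac{4M}{ke}\Big).$$
Write $c_l$ as the sum of $\lambda_j-\lambda_{j+1}$ over these $j$, and exchange the sums over $j$ and $e$. ∎

### C. Proof of Theorems 4 and 6

*Theorem 4(i).* Since $n_{j_s}\ge s$, Lemma 11 applies with $\eta=\beta/50$. It gives $\|X_s\|_2^2\le(\beta/2)^sA_{s+1}$. By (6) and Cauchy–Schwarz with weights $2^{-s}$,
$$\|d_1-\zeta_1\|_2^2\le\sum_{s=1}^T\beta^sA_{s+1}.$$
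A coordinate $e\le E$ contributes to $g_{s+1}$ exactly when $n_e\le s$. Summing geometric series, we obtain
$$\|d_1-\zeta_1\|_2^2\le2\beta\big(\mathbb E\|f-P_Ef\|^2+\rho j_2\big)+2\sum_{e\le E}\beta^{n_e}\,\mathbb Ea_e^2 .\tag{9}$$
For the Gaussian process, the right side is $\mathrm{Rem}$.

Now write
$$\widehat f_C-P_Ef=Y+W(d_1-\zeta_1),\qquad Y=(W-I)P_Ef+W\zeta_1 .$$
We have
$$\|Y\|_{\mathcal H}^2=\sum_{e\le E}\big[(1-w_e)^2\lambda_e+w_e^2\rho V_{ee}\big],\tag{10}$$
whose mean is $L-\tau_E$. Also $\|W\|\le1$ and $\mathrm{Err}_C=\tau_E+\|\widehat f_C-P_Ef\|_{\mathcal H}^2$. The triangle inequality gives the claim.

*Theorem 6.* Apply (9) with $\beta=1/2$, together with
$$\mathbb E\|f-u_1\|^2\le\|f-P_Ef\|^2+2\rho E+2\|d_1-\zeta_1\|_2^2$$
and $2^{-n_e}\le2\cdot2^{-M/(100R_e)}$.

*Theorem 4(ii).* For $0<\delta\le1$, the matrix Chernoff inequality [19, Theorem 1.1] gives
$$\mathbb P\big[\|V-I\|>\delta\big]\le2E\exp\Big(-\frac{\delta^2M}{3R_E}\Big).$$
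Hence $\mathcal E=\{\|V-I\|^2\le\beta/2\}$ has probability at least $1-\alpha$. On $\mathcal E$, each $D_i$ has squared norm at most $\beta/2$ on $\mathcal S_{j_i}$, because it is a principal block of $V-I$. Also $R_E/M\le\beta/2$.

These facts and the first inequality in (8) give $\|1_{\mathcal E}X_s\|_2^2\le(\beta/2)^sA_{s+1}$. The proof of (i) then yields $\mathbb E[1_{\mathcal E}\mathrm{Err}_C]\le\mathrm{Bnd}_C$. Divide by $\mathbb P[\mathcal E]$.

*Theorem 4(iii).* Put $r=\lceil\log(1/\alpha)\rceil$ and $\eta=\beta/50$, so that $rskj_s\le\eta M$. We repeat Lemma 11 in the norm $\|\cdot\|_{2r}$. Lemma 10 gives the same factors $2\sqrt{t_i}+t_i$, so only the starting vectors need attention.

For the noise, apply Lemma 10 to $\xi=\phi_e^2-1$, with $R=k$ and $F=1$. This gives $\|V_{ee}\|_r\le(1+\sqrt\eta)^2\le1.21$. Since $\|\zeta_s\|_{\mathcal H}^2=\rho\sum_{e\le j_s}V_{ee}$, and by (10),
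$$\|\zeta_s\|_{2r}^2\le1.21\rho j_s,\qquad\|Y\|_{2r}^2\le1.21(L-\tau_E).$$

For the signal, put $\tau=\tau_{j_{s+1}}$, which we may assume positive. Regard
$$\xi(x)=\tau^{-1/2}\big(\boldsymbol\phi_{j_s}(x)g_{s+1}(x)-P_{j_s}g_{s+1}\big)$$
as a map from $\mathbb R$ to $\mathcal H$. It is centered and $\int\|\xi\|^2d\mu\le kj_s$. Since $\mathbb Eg_{s+1}(x)^2\le k\tau$, we also have $\|\xi(x)\|\le k\sqrt{j_s}+1\le2kj_s$. Lemma 10 with $R=2kj_s$ and $F=1$ gives
$$\|D_sg_{s+1}\|_{2r}\le(2\sqrt{t_s}+t_s)\sqrt\tau .$$

The signal and noise parts are orthogonal for each $\boldsymbol x$, so $\|X_s\|_{2r}^2\le1.21(\beta/2)^sA_{s+1}$. The proof of (i) now gives $\|\mathrm{Err}_C\|_r\le1.21\,\mathrm{Bnd}_C$. By Markov's inequality, the failure probability is at most $(1.21/4)^r\le\alpha$. ∎

### D. Proof of Corollary 5

By construction $\lambda_e\beta^{n_e^0}\le\beta\min\{\lambda_e,\theta\}$. For either value of $\theta$, we have $\sum_{e\le E}\min\{\lambda_e,\theta\}\le2L$. Moreover, $n_e^0\ge2$ implies $\lambda_e>\rho$, so $\rho j_2\le2(L-\tau_E)$. Hence $n^0$ has $\mathrm{Rem}\le8\beta L$. The claim about $n^0$ follows from $\sqrt{\mathrm{Bnd}_C}\le\sqrt L+\sqrt{\mathrm{Rem}}$.

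The capped schedule satisfies the condition of Theorem 4(i). Put $\Phi=\sum_{e\le E}\lambda_e\beta^{\bar n_e}$, and let $\Phi_0\le\Phi$ be the sum of the discarded eigenvalues. Discarding increases $L$ by at most $\Phi_0$. Using $\beta^{n_e}\le\beta^{n^0_e}+\beta^{\bar n_e}$, we get
$$\mathrm{Rem}\le8\beta L+2\beta\Phi_0+2(\Phi-\Phi_0)\le8\beta L+2\Phi-\Phi_0 .$$
Since $\sqrt{\Phi_0}+\sqrt{2\Phi-\Phi_0}\le2\sqrt\Phi$, inequality (2) follows. If every coordinate is discarded, the error is $\tau_E+\Phi$ and (2) is immediate.

Finally, $n_e\le n_e^0\le2+\log_2^+(\lambda_e/\theta)$. Concavity of the logarithm and $E\theta\ge L$ give (3). ∎

### E. Proof of Theorem 8

Let $E'$ be the number of retained coordinates, which is positive for large $M$, and put $L'=L(E',M)$. The retention rule gives
$$L'\le(1+\delta)L,\qquad\tau_{E'}+\rho E'\le(1+1/\delta)L' .$$
Take $\beta=100kE'/M$. Since $\delta\rho E'\le\sum_e\min\{\lambda_e,\delta\rho\}\to0$, we have $\beta\to0$ uniformly in $E$. So Theorem 4(i) applies for large $M$.

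Also $\beta\le C L'$ with $C=100k(1+1/\delta)/\sigma^2$. Therefore
$$\mathrm{Rem}/L'\le2\beta(1+1/\delta)+2C\tau_J+2C\beta\tau_0 .$$
Choose $J$ with $2C\tau_J\le\delta^2$, and use $\mathrm{MSE}_C\le(\sqrt{L'}+\sqrt{\mathrm{Rem}})^2$. ∎

### F. Proof of Theorem 9

The converse follows from the three parts of Theorem 3. We prove the upper bound.

*Error.* The schedule satisfies $\sum_en_e\le N$ and $\rho E\le\sum_e\min\{\lambda_e,\rho\}$. Also
$$\lambda_e4^{-n_e}\le4\min\{\lambda_e,\theta\}+4\lambda_e\exp\Big(-\frac M{300R_e}\Big).$$
Hence $Q$ is at most five times the bracket in the upper bound. It suffices to show $\mathrm{MSE}\le17Q$, which is trivial if $E=0$.

Quantization adds to $\zeta_s$ a centered vector, independent of $(f,\boldsymbol x,\nu)$, with mean square norm $j_sh_s^2/6=4^sQ/6$. We include it in $\zeta_s$, so that (5) still holds. Put $U_s=2^s\sqrt Q$. Since
$$\tau_{j_s}=\sum_{e:n_e<s}\lambda_e\le4^{s-1}\sum_e\lambda_e4^{-n_e},$$
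we have $\|g_{s+1}\|_2\le U_s$ and $A_s\le U_s^2$.

Lemma 11 applies with $\eta=1/400$ to each sequence $j_s,\dots,j_T$. Expansion (6), started at round $s$, gives
$$\|d_s\|_2\le\sum_{i\ge0}4^{-i}U_{s+i}=2U_s .\tag{11}$$
In particular, $\mathrm{MSE}=\tau_E+\|d_1\|_2^2\le17Q$.

*Bits.* Quantizing a vector in $\mathbb R^j$ with step $h$ takes at most $3j+\sqrt j\,\|v\|_2/h$ bits in expectation. Here $v$ may be either the vector or its reconstruction.

The reconstruction received in round $s$ is $u_s-u_{s+1}=P_{j_s}g_{s+1}+d_s-d_{s+1}$. By (11) its norm is at most $7U_s$, so it takes at most $10j_s$ bits.

Agent $m$ quantizes
$$v_m=\boldsymbol\phi_{j_s}(x_m)\big(\nu_m+g_{s+1}(x_m)-d_{s+1}(x_m)\big).$$
By (5), (8) and (11), $\|D_sd_{s+1}\|_2\le4U_s$. Exchangeability of the agents then gives
$$\mathbb E\,d_{s+1}(x_m)^2=\|d_{s+1}\|_2^2+\mathbb E\langle d_{s+1},D_sd_{s+1}\rangle\le32U_s^2 .$$
Since $j_s\sigma^2\le MQ$ and $R_{j_s}\le M/400$,
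$$\|v_m\|_2\le\sqrt{MQ}+\frac{\sqrt M}{20}(1+\sqrt{32})U_s\le\sqrt M\,U_s .$$
With step $\sqrt M h_s$, this takes at most $4j_s$ bits. Sum over the rounds, using $\sum_sj_s=\sum_en_e\le N$. ∎
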